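\documentclass[times,sort&compress,3p,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Sharp limits on closed-form null distributions for the multi-arm longitudinal rank-sum test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multi-arm Longitudinal Rank-Sum Test (LRST) of Ghosh and Luo compares $A$ doses with a common control through the maximum of $A$ asymptotically normal statistics. Its limiting null density has a closed form when $A=2$, and larger trials are handled numerically. We study how far the closed form can be extended. A formula of dimension $k$ may use normal distribution functions in at most $k$ variables and solutions of homogeneous linear differential equations of order at most $k+1$ with polynomial coefficients. These may be combined, composed and implicitly inverted finitely many times. A closed form is a formula of dimension one. For every nonsingular correlation matrix, we give a finite criterion for the least dimension of the distribution function and of the density of the maximum. When all arms have the same nondegenerate distribution, the limiting p-value and critical value have dimension exactly $A$, for every allocation. The density then has no closed form for any $A\ge3$, and it has dimension exactly $A-1$ for equal dose groups and for almost every allocation. Among all nonsingular correlation matrices with $A=3$, the density has a closed form exactly when the correlations are $s$, $-s$ and $-s^2$ for some $s$. We give this formula and a four-arm trial, satisfying the LRST null hypothesis, in which it applies.
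\end{abstract}

\end{frontmatter}

\section{Introduction\label{sec:intro}}

Randomized clinical trials often compare several doses with one control on several outcomes, each measured at several visits. A natural global test standardizes one statistic per dose and rejects when the largest is too large. Because the control is shared, the statistics are correlated. The p-value and the critical value therefore depend on the law of the maximum of correlated normal variables.

Two lines of research bear on exact expressions for this law. The first supplies representations and algorithms. It includes Dunnett's one-dimensional integral \cite{Dunnett} and its recent extensions \cite{IY}, Owen's function \cite{Owen}, and the recurrences of Plackett \cite{Plackett} and Steck and Owen \cite{SO}. It also includes the orthoscheme decomposition of Miwa \textit{et al} \cite{MHK} and the expression of the density of a maximum of $A$ variables through $(A-1)$-variate distribution functions \cite{AG}. These results show which functions suffice. Koyama and Takemura \cite{KT} proved that the linear differential system of the general $A$-variate orthant probability has rank $2^A$. Rank does not exclude a simple nonlinear formula, however, since $\Phi(h_1)\cdots\Phi(h_A)$ has the same rank. The second line is Liouville's theory of integration in finite terms, which proves that certain formulas do not exist. It was extended to explicit formulas containing error functions in \cite{SSC,Cherry,Knowles}. Jaoui and Kirby \cite{JK} recently showed that the error function cannot be defined even implicitly from elementary functions. These results concern formulas built from elementary and univariate special functions. To our knowledge, they have not been extended to separate the law of a normal maximum from normal probabilities of every smaller dimension.

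The Longitudinal Rank-Sum Test (LRST) \cite{XGL} was extended to $A$ treatment arms by Ghosh and Luo \cite{GL}. Their Theorem~2 gives the limiting null density for three-arm trials ($A=2$) in terms of the standard normal density $\phi$ and distribution function $\Phi$. For more arms they remark that no closed form is available, and they turn to numerical integration or simulation. This leaves open whether a formula is merely unknown. Trial designs produce highly structured correlation matrices, and the normal distribution function is needed only along its diagonal, so a reduction is conceivable. We shall see that unexpected reductions do occur for some matrices.

To settle the question for these designs, we measure a formula by the dimension of the normal probabilities that it uses, while allowing arbitrary nesting, implicit equations and a large class of special functions. We show that none of this freedom helps. For a nonsingular correlation matrix, a formula of a given dimension exists only if a polynomial formula exists, and a finite computation decides whether it does. For identically distributed arms, we deduce that the p-value needs dimension $A$ under every allocation, and that the closed-form density of \cite{GL} has no analogue beyond three arms. The null hypothesis of the LRST also permits arms with different distributions. We therefore find all nonsingular correlation matrices for which the four-arm density has a closed form.

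Section~\ref{sec:methods} states the results. Section~\ref{sec:lrst} reviews the multi-arm LRST, Section~\ref{sec:formulas} defines formulas and gives the criterion, and Sections~\ref{sec:four} and~\ref{sec:multi} apply it to small and to general trials. Section~\ref{sec:examples} presents examples, including the design of the Bapineuzumab (Bapi) 301 trial. Section~\ref{sec:conclusion} concludes, and the proofs are in \ref{sec:proofs}.

\section{Methods\label{sec:methods}}

We first recall the limiting distribution under study. We then make the notion of a formula precise and reduce its existence to a condition on finitely many words. Finally, we evaluate that condition for three, four and any number of arms.

\subsection{The multi-arm LRST\label{sec:lrst}}

Consider a control arm of size $n_0$ and $A\ge2$ treatment arms of sizes $n_1,\ldots,n_A$, with $n_a/n_0\to\lambda_a\in(0,\infty)$. Let $X_{tk}$ and $Y^{(a)}_{tk}$ be the continuous measurements of outcome $k$ at visit $t$ in the control arm and in arm $a$. The null hypothesis of \cite{GL} is
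\begin{equation}\label{eq:null}
H_0:\quad \bar\theta^{(a)}=\frac1{TK}\sum_{t=1}^T\sum_{k=1}^K\left\{P(X_{tk}<Y^{(a)}_{tk})-P(X_{tk}>Y^{(a)}_{tk})\right\}=0,\qquad a=1,\ldots,A.
\end{equation}
Each $\bar\theta^{(a)}$ is estimated by a two-sample U-statistic, and the test statistic is the largest of the $A$ studentized estimates. Under $H_0$, if the asymptotic variances are positive, it converges in distribution to $\max_aZ_a$. Here $Z$ is a centered normal vector with unit variances and correlation matrix $R=(\rho_{ij})$. We assume throughout that $R$ is nonsingular, and we write
\[
F(v)=P\Big(\max_aZ_a\le v\Big),\qquad f=F',\qquad q(p)=F^{-1}(1-p).
\]
Thus $1-F$ is the limiting p-value function and $q$ is the critical value function. For $A=2$, Theorem~2 of \cite{GL} states that
\begin{equation}\label{eq:GL}
f(v)=2\phi(v)\,\Phi\left(v\sqrt{\frac{1-\rho_{12}}{1+\rho_{12}}}\right).
\end{equation}

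The most important case of $H_0$ is that all arms have the same distribution. Let $F_{tk}$ be its marginals, and assume that it is nondegenerate, meaning that the score $(TK)^{-1}\sum_{t,k}F_{tk}(X_{tk})$ has positive variance. The Hoeffding projection of the $a$th estimate is twice the difference between the mean scores in arm $a$ and in the control arm. Hence $R$ has Dunnett's form
\begin{equation}\label{eq:product}
\rho_{ij}=\gamma_i\gamma_j\quad(i\ne j),\qquad \gamma_a=\sqrt{\lambda_a/(1+\lambda_a)}.
\end{equation}

\subsection{Formulas and their dimension\label{sec:formulas}}

\begin{definition}\label{def:formula}
Let $k\ge1$. The \emph{basic functions of dimension $k$} are:
\begin{itemize}
\item[(B1)] the solutions of homogeneous linear ordinary differential equations of order at most $k+1$ with polynomial coefficients;
\item[(B2)] the centered normal distribution functions $\Phi_j(h;\Sigma)$, $j\le k$, regarded as functions of both the upper limits $h$ and the nonsingular covariance matrix $\Sigma$.
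\end{itemize}
A function $H$ has a \emph{formula of dimension $k$} if, on some open interval, $H=y_1$ for analytic functions $y_1(v),\ldots,y_n(v)$ that solve a system
\begin{equation}\label{eq:system}
P_i(v,y_1,\ldots,y_n)=0\quad(i=1,\ldots,n),\qquad \det(\partial P_i/\partial y_j)\ne0.
\end{equation}
Each $P_i$ is a polynomial in $v,y_1,\ldots,y_n$ and in basic functions evaluated at some of these variables. The basic functions must be analytic where they are evaluated. Complex constants and values are allowed, and (B2) may be continued analytically as long as the principal minors of $\Sigma$ do not vanish. We write $\dim H$ for the least such $k$, and say that $H$ has a \emph{closed form} if $\dim H=1$.
\end{definition}

An explicit nested expression gives a triangular system \eqref{eq:system}, with one unknown for each intermediate value. Closed forms may therefore contain all elementary functions and $\Phi$. With fixed parameters, they may also contain Bessel, Airy, Kummer and Gauss hypergeometric functions, and the $\chi^2$, $t$ and beta distribution functions. Implicit equations add the Lambert function and the corresponding quantile functions. The formula may depend on $R$ in any way and need hold only on a short interval. This generosity strengthens the lower bounds below.

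The criterion uses the following quantities. For $S\subset[A]=\{1,\ldots,A\}$ and $a\notin S$, let
\begin{equation}\label{eq:letters}
b_{S,a}=\frac{1-R_{aS}R_{SS}^{-1}\one}{(1-R_{aS}R_{SS}^{-1}R_{Sa})^{1/2}},\qquad
G_S(v)=P(Z_a\le v\text{ for all }a\notin S\mid Z_S=v\one).
\end{equation}
In particular, $b_{\emptyset,a}=1$, $b_{\{i\},a}=\{(1-\rho_{ia})/(1+\rho_{ia})\}^{1/2}$, $G_\emptyset=F$ and $G_{[A]}=1$. If $\zeta_{S,a}$ is the standardized residual of $Z_a$ given $Z_S$, then $G_S(v)=P(\zeta_{S,a}\le b_{S,a}v\text{ for all }a\notin S)$. Differentiation gives a recurrence of the classical type \cite{SO,AG}:
\begin{equation}\label{eq:rec}
G_S'(v)=\sum_{a\notin S}b_{S,a}\,\phi(b_{S,a}v)\,G_{S\cup\{a\}}(v).
\end{equation}

Let $B$ be the set of nonzero values of $|b_{S,a}|$. We call its elements \emph{letters}. For a word $w=(b_1,\ldots,b_j)$ in these letters, put
\[
I_w(v)=\int_{t_j<\cdots<t_1<v}\ \prod_{i=1}^jb_i\phi(b_it_i)\,dt_i=P(\xi_j/b_j\le\cdots\le\xi_1/b_1\le v),
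\]
where the $\xi_i$ are independent standard normal variables. This is a $j$-variate normal distribution function with constant covariance matrix, evaluated at $(v,0,\ldots,0)$. The empty word, which we identify with the scalar $1$, has $I_w=1$. For a finite linear combination $c$ of words, define $I_c$ by linearity, and let $b\triangleright c$ be the result of placing $b$ in front of every word. Set $c_{[A]}=1$ and
\[
c_S=G_S(-\infty)+\sum_{a\notin S:\ b_{S,a}\ne0}\sgn(b_{S,a})\,\big(|b_{S,a}|\triangleright c_{S\cup\{a\}}\big).
\]
The constant $G_S(-\infty)$ is zero whenever some $b_{S,a}$ is positive. Integrating \eqref{eq:rec} gives $G_S=I_{c_S}$. Consequently,
\[
F=I_{c_F},\qquad f/\phi=I_{c_f},\qquad\text{where}\quad c_f=\sum_{a=1}^Ac_{\{a\}},\quad c_F=1\triangleright c_f.
\]

Finally, let $\Delta_b$ be the linear map that deletes the last letter of a word if that letter is $b$, and sends all other words to zero. A \emph{bracket of length $j$} is an iterated commutator $[\cdots[[\Delta_{b_1},\Delta_{b_2}],\Delta_{b_3}],\ldots,\Delta_{b_j}]$ with $b_1,\ldots,b_j\in B$.

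\begin{theorem}\label{thm1}
Let $R$ be any nonsingular correlation matrix, let $k\ge1$, and let $(H,c)$ be $(F,c_F)$ or $(f/\phi,c_f)$. The following are equivalent:
\begin{itemize}
\item[(i)] $H$ has a formula of dimension $k$;
\item[(ii)] every bracket of length $j$, $k<j\le A$, sends $c$ to zero;
\item[(iii)] $H$ is a polynomial, with constant coefficients, in the functions $I_w$ whose words have length at most $k$.
\end{itemize}
If these hold with $k=1$, then $c$ is symmetric: permuting the letters of a word does not change its coefficient.
\end{theorem}

Since $\phi$ is a basic function, $\dim f=\dim(f/\phi)$. The bounds $\dim F\le A$ and $\dim f\le A-1$ are immediate. Condition (ii) is a finite list of linear relations among the coefficients of $c$, and it decides whether these bounds can be lowered.

\subsection{Results for three-arm and four-arm trials\label{sec:four}}

For three arms, $c_f=2(x)$ and $c_F=2(1,x)$, where $x=\{(1-\rho_{12})/(1+\rho_{12})\}^{1/2}$. The first identity is \eqref{eq:GL}. The second combination is symmetric only if $x=1$. Hence the three-arm p-value has no closed form when $\rho_{12}\ne0$, although the density has one. For four arms, the closed-form densities make up a single family.

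\begin{theorem}\label{thm2}
Let $A=3$ and let $R$ be nonsingular. The density $f$ has a closed form if and only if, after relabeling the treatment arms,
\begin{equation}\label{eq:exotic}
(\rho_{12},\rho_{13},\rho_{23})=(s,-s,-s^2)\qquad\text{for some }s\in(-1,1).
\end{equation}
In that case,
\begin{equation}\label{eq:new}
f(v)=\phi(v)\left\{2\,\Phi\left(v\sqrt{\frac{1-s}{1+s}}\right)\Phi\left(v\sqrt{\frac{1+s}{1-s}}\right)+\Phi\left(v\sqrt{\frac{1+s^2}{1-s^2}}\right)^2\right\}.
\end{equation}
\end{theorem}

Section~\ref{sec:ex4} shows that \eqref{eq:exotic} can occur under $H_0$ with $s\ne0$.

\subsection{Extension to any number of arms\label{sec:multi}}

For identically distributed arms, no choice of sample sizes reduces the dimension of the p-value or gives a closed-form density beyond three arms.

\begin{theorem}\label{thm3}
Let $A\ge2$ and let $R$ be given by \eqref{eq:product}, with arbitrary $\lambda_1,\ldots,\lambda_A>0$.
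\begin{itemize}
\item[(a)] The distribution function and the critical value satisfy $\dim F=\dim q=A$.
\item[(b)] If $A\ge3$, the density $f$ has no closed form.
\item[(c)] We have $\dim f=A-1$ in each of these cases: $\lambda_1=\cdots=\lambda_A$; $A\le7$ and all $\lambda_a\le1$; $(\lambda_1,\ldots,\lambda_A)$ lies outside a set of Lebesgue measure zero.
\end{itemize}
\end{theorem}

In practice the LRST uses an estimated correlation matrix, which need not have the form \eqref{eq:product}. The next result covers general matrices.

\begin{theorem}\label{thm4}
Let $A\ge2$.
\begin{itemize}
\item[(a)] For nonsingular $R$, the function $F$ has a closed form if and only if $R$ is the identity matrix. The same holds for $q$.
\item[(b)] For Lebesgue-almost every $R$, $\dim F=\dim q=A$ and $\dim f=A-1$.
\end{itemize}
\end{theorem}

The proofs are given in \ref{proof1}--\ref{proof4}.

\begin{remark}
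Theorem~\ref{thm3} also applies to power and dose selection in the normal limit. Suppose that \eqref{eq:product} holds with all $\gamma_a=\gamma$. If every $Z_a$ is shifted by $\delta$, the power at significance level $p$ is $1-F(q(p)-\delta)$, which has dimension $A$ as a function of $\delta$. If only $Z_1$ is shifted, the first dose is selected with probability $P(Z_a-Z_1\le\delta\text{ for all }a>1)$. These $A-1$ differences have equal variances and common correlation $1/2$, so the selection probability has dimension $A-1$.
\end{remark}

\section{Examples\label{sec:examples}}

\subsection{The Bapi 301 design}

The Bapi 301 trial used the allocation $3:2:2$, and the Type I error study in \cite{GL} uses $3:2:\cdots:2$ with up to seven arms. For identically distributed arms, all correlations equal $2/5$. With a common correlation $\rho$ and $|S|=j-1$, formula \eqref{eq:letters} gives $b_{S,a}=b_j>0$, where
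\begin{equation}\label{eq:equi}
b_j^2=\frac{1-\rho}{\{1+(j-1)\rho\}\{1+(j-2)\rho\}}.
\end{equation}
Thus $F=A!\,I_{(b_1,\ldots,b_A)}$, with $b_j^2=15/\{(2j+1)(2j+3)\}$ in this design. Table~\ref{tab:dim} lists the resulting dimensions. For example, the four-arm density is $3\phi(v)$ times a standard bivariate normal distribution function with correlation $2/7$, evaluated at $(v\sqrt{3/7},v\sqrt{3/7})$. No formula of dimension one can replace that factor.

\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}\hline
 & 3-arm & 4-arm & 5-arm & 6-arm & 7-arm\\ \hline
$b_A^2$ & $3/7$ & $5/21$ & $5/33$ & $15/143$ & $1/13$\\
Dimension of the density & 1 & 2 & 3 & 4 & 5\\
Dimension of the p-value and critical value & 2 & 3 & 4 & 5 & 6\\ \hline
\end{tabular}
\caption{Least dimensions of exact formulas for identically distributed arms under the allocation $3:2:\cdots:2$. The only closed form is \eqref{eq:GL}.}
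\label{tab:dim}
\end{table}

\subsection{A four-arm trial with a closed-form density\label{sec:ex4}}

Take the allocation $3:2:2:2$, one visit and three outcomes. To generate a control subject, draw independent uniform variables $X_1,X_2,X_3$ on $(0,1)$. Independently of them, make at most one of the following changes: replace $X_2$ by $X_1$ with probability $1/4$, replace $X_3$ by $1-X_1$ with probability $1/4$, or replace $X_3$ by $1-X_2$ with probability $1/40$. The marginals remain uniform, and the correlations are $1/4$, $-1/4$ and $-1/40$.

In arm $a$, let outcome $a$ be uniform on $(0,1)$, and let the other two outcomes be uniform on $(1,2)$ and on $(-1,0)$. The three effects are $0$, $1$ and $-1$, so \eqref{eq:null} holds. Only outcome $a$ contributes randomness to the $a$th statistic. Its Hoeffding projection is proportional to the difference between the sample means of that outcome in arm $a$ and in the control arm. Hence $\rho_{ij}=\frac25\operatorname{Corr}(X_i,X_j)$, which is \eqref{eq:exotic} with $s=1/10$. The limiting density of the four-arm LRST is therefore
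\[
f(v)=\phi(v)\left\{2\Phi\big(v\sqrt{9/11}\big)\Phi\big(v\sqrt{11/9}\big)+\Phi\big(v\sqrt{101/99}\big)^2\right\}.
\]

\subsection{A reduction without independence}

The exceptional set in Theorem~\ref{thm4}(b) contains matrices for which $\dim F<A$ and no correlation is zero. Let $A=4$, $0<s<1$ and
\[
R=\begin{pmatrix}1&s\\ s&1\end{pmatrix}\otimes\begin{pmatrix}1&-s\\ -s&1\end{pmatrix}.
\]
Every triple $S$ has correlations \eqref{eq:exotic}, so $\one^\top R_{SS}^{-1}\one=(3+s^2)/(1-s^2)$. Also $R^{-1}\one=\one/(1-s^2)$. For $|S|=3$, the number $b_{S,a}$ has the sign of $(R^{-1}\one)_a$, so \eqref{eq:squares} below gives $b_{S,a}=1$. Put $x=\{(1-s)/(1+s)\}^{1/2}$ and $z=\{(1+s^2)/(1-s^2)\}^{1/2}$. The proof of Theorem~\ref{thm2} then gives
\[
c_F=8\{(1,x,1/x,1)+(1,1/x,x,1)+(1,z,z,1)\}.
\]
Reversing all words leaves $c_F$ unchanged, whereas reversing all products changes the sign of a bracket of length four. Every such bracket therefore sends $c_F$ to zero, and $\dim F\le3$.

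\section{Conclusion\label{sec:conclusion}}

This article identifies the limits of exact formulas for the null distribution of the multi-arm LRST. For identically distributed, nondegenerate arms, the three-arm density of \cite{GL} is the last one with a closed form, and each additional dose raises the dimension of the p-value by exactly one. Under the wider null hypothesis \eqref{eq:null}, the four-arm density can have a closed form, but for nonsingular $R$ only in the family \eqref{eq:exotic}.

The results concern exact identities in the sense of Definition~\ref{def:formula}. They do not limit the accuracy of approximations, and Dunnett's integral remains an efficient way to compute $F$ under \eqref{eq:product}. Two questions remain open. For allocations not covered by Theorem~\ref{thm3}(c), we prove only that $2\le\dim f\le A-1$. For $A\ge4$, Theorem~\ref{thm1} decides whether any given nonsingular matrix has a closed-form density, but we do not have an explicit list like that of Theorem~\ref{thm2}.

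\appendix

\section{Proofs\label{sec:proofs}}

\subsection{Proof of Theorem~\ref{thm1}\label{proof1}}

The lower bound compares two families of derivations that commute with $D=d/dv$. Those attached to a formula of dimension $k$ satisfy a commutator identity, however the formula is nested. The maps $\Delta_b$ define derivations of the same kind, and we show that they inherit the identity.

Let $\mathcal M$ be the field of quotients of complex-valued analytic functions on an open interval, which we may shrink. The kernel of $D$ in $\mathcal M$ is $\C$. All derivations below are $\C$-linear. Put $e_b=\phi(bv)$ and $\mathcal E=\C(v,e_b:b\in B)$. By definition,
\begin{equation}\label{eq:DI}
DI_{b\triangleright w}=b\,e_bI_w .
\end{equation}
Let $u\sh w$ denote the shuffle product of two words, which is the sum of all their interleavings. Splitting the domain of integration according to the order of the variables gives $I_uI_w=I_{u\sh w}$.

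The first lemma combines Liouville's argument for $\Phi$ with the independence argument of \cite{DDMS}.

\begin{lemma}\label{lem:indep}
The functions $I_w$ are linearly independent over $\mathcal E$.
\end{lemma}

\begin{proof}
We first show that if $Dg=\sum_b\mu_be_b$ with $g\in\mathcal E$ and $\mu_b\in\C$, then all $\mu_b$ vanish. Let $\omega_1,\ldots,\omega_d$ be a $\mathbb Z$-basis of the additive group generated by the numbers $b^2$, and put $t_i=\exp(-\omega_iv^2/2)$. Distinct monomials in the $t_i$ have distinct exponential growth rates on the real line. Hence the $t_i$ are algebraically independent over $\C(v)$, and $\mathcal E=\C(v)(t_1,\ldots,t_d)$. Expand $g$ in the iterated Laurent series field $\C(v)((t_1))\cdots((t_d))$, on which $D$ acts term by term. If $g_b(v)e_b$ is the term of $g$ proportional to $e_b$, then
\[
g_b'-b^2v\,g_b=\mu_b,\qquad g_b\in\C(v).
\]
A finite pole of $g_b$ would give a pole on the left. A nonzero polynomial $g_b$ would give a polynomial of positive degree. Thus $g_b=0$ and $\mu_b=0$.

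Now suppose that $\sum_wg_wI_w=0$ is a nontrivial relation over $\mathcal E$. Choose it with the smallest maximal word length $m$, and then with the fewest words of length $m$. Clearly $m\ge1$. Normalize it so that $g_{w_0}=1$ for a word $w_0=b_0\triangleright u$ of length $m$. By \eqref{eq:DI},
\[
\sum_w\Big(Dg_w+\sum_bb\,e_b\,g_{b\triangleright w}\Big)I_w=0.
\]
The word $w_0$ has disappeared, so by minimality every coefficient vanishes. Thus $g_w$ is constant for all words of length $m$, and $Dg_u=-\sum_bb\,g_{b\triangleright u}e_b$. This contradicts the first paragraph.
\end{proof}

The second lemma uses the connection form of a linear differential system. This tool is taken from the differential approach to Ax--Schanuel theorems \cite{Ax,BCFN}; see \cite{JK} for the use of such forms with implicit elementary functions.

\begin{lemma}\label{lem:sym}
Suppose that $H$ has a formula of dimension $k$. Then there are a $D$-stable field $L\subset\mathcal M$ containing $\mathcal E$ and $H$, and a finite-dimensional complex Lie algebra $\mathfrak g$ of derivations of $L$, with the following properties.
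\begin{itemize}
\item[(a)] If $\mathfrak r\subset\mathfrak g$ is a solvable subalgebra, every iterated commutator of more than $k$ elements of $[\mathfrak r,\mathfrak r]$ is zero.
\item[(b)] Let $\mathcal N$ be a $D$-stable field with $\C(v)\subset\mathcal N\subset L$. Every derivation $\delta:\mathcal N\to\mathcal M$ that vanishes on $\C(v)$ and commutes with $D$ is the restriction of an element of $\mathfrak g$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: linear systems for the basic functions.} Away from singular points, every nonzero basic function is an entry of an invertible analytic matrix $U(z)$ such that
\begin{equation}\label{eq:pfaff}
\partial U/\partial z_i=\Omega_i(z)U,
\end{equation}
with rational matrices $\Omega_i$. For (B1), take a Wronskian matrix, which has size at most $k+1$.

For (B2), we use a triangular form of the system in \cite{Plackett,KT}. For $S,Q\subset[j]$, let $U_{S,Q}$ be the marginal distribution function of the coordinates in $Q$, differentiated once in each $h_i$, $i\in S$. The marginal for $Q=\emptyset$ is $1$. Then $U_{\emptyset,[j]}=\Phi_j$, the entry $U_{S,Q}$ is zero unless $S\subset Q$, and $U_{S,S}$ is a normal density. Thus $U$ is invertible. For $i\notin S$ we have $\partial U_{S,Q}/\partial h_i=U_{S\cup\{i\},Q}$. For $i\in S\subset Q$, write $U_{S,Q}$ as a density times a conditional distribution function to obtain
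\[
\frac{\partial U_{S,Q}}{\partial h_i}=-(\Sigma_{SS}^{-1}h_S)_i\,U_{S,Q}-\sum_{l\notin S}(\Sigma_{lS}\Sigma_{SS}^{-1})_i\,U_{S\cup\{l\},Q}.
\]
This also holds when $S\not\subset Q$, since both sides vanish. The coefficients do not depend on $Q$, so \eqref{eq:pfaff} holds for the variables $h_i$. The heat equation $\partial U/\partial\Sigma_{il}=(1-\delta_{il}/2)\,\partial^2U/\partial h_i\partial h_l$ then gives it for the variables $\Sigma_{il}$. Only principal minors of $\Sigma$ occur in the denominators. The matrices $U$, $U^{-1}$ and $\Omega_i$ belong to the algebra $\mathcal T_j$ of matrices whose $(S,Q)$ entry vanishes unless $S\subset Q$. All these properties persist under analytic continuation.

In both cases, equality of the mixed derivatives of $U$ gives the rational identities
\begin{equation}\label{eq:flat}
\partial\Omega_l/\partial z_i-\partial\Omega_i/\partial z_l=[\Omega_i,\Omega_l].
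\end{equation}

\emph{Step 2: the field.} Add the functions $e_b$ to the unknowns of \eqref{eq:system}, together with their defining equations. An occurrence of (B1) whose argument is constant along the solution needs no matrix. Its value and its derivative there are constants, and every derivation obeys the chain rule on it. For each other occurrence of a nonzero basic function, shrink the interval to avoid singular points and evaluate its matrix $U$ at its arguments $z_i\in\{v,y_1,\ldots,y_n\}$.

Let $L$ be generated over $\C(v)$ by the $y_j$ and the entries of these finitely many matrices. By \eqref{eq:pfaff}, the first partial derivatives of the $P_i$, evaluated along the solution, lie in $L$. Implicit differentiation gives $Dy_j\in L$. Then \eqref{eq:pfaff} shows that $L$ is $D$-stable.

\emph{Step 3: the connection forms.} For each matrix $U$ and each derivation $\partial$ of $L$, put $\Omega(\partial)=\sum_i\Omega_i(z)\,\partial z_i$ and define $\vartheta_U(\partial)$ by
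\begin{equation}\label{eq:theta}
\partial U=\Omega(\partial)U+U\vartheta_U(\partial).
\end{equation}
The map $\vartheta_U$ is $L$-linear, and $\vartheta_U(D)=0$ by the ordinary chain rule. Derivations obey the chain rule on rational functions, so \eqref{eq:flat} gives
\[
\partial_1\Omega(\partial_2)-\partial_2\Omega(\partial_1)=[\Omega(\partial_1),\Omega(\partial_2)]+\Omega([\partial_1,\partial_2]).
\]
Apply $\partial_1$ to \eqref{eq:theta} for $\partial_2$, and subtract the same identity with the indices exchanged. The terms $\Omega(\partial_2)U\vartheta_U(\partial_1)+\Omega(\partial_1)U\vartheta_U(\partial_2)$ cancel, leaving
\begin{equation}\label{eq:MC}
\vartheta_U([\partial_1,\partial_2])=\partial_1\vartheta_U(\partial_2)-\partial_2\vartheta_U(\partial_1)+[\vartheta_U(\partial_1),\vartheta_U(\partial_2)].
\end{equation}

Let $V$ be the finite-dimensional $L$-vector space of derivations of $L$ that vanish on $\C(v)$. Suppose that $\partial\in V$ and that all $\vartheta_U(\partial)$ are zero. Then $\partial$ obeys the chain rule on every basic function in \eqref{eq:system}, so $\sum_j(\partial P_i/\partial y_j)\,\partial y_j=0$ for each $i$. The Jacobian is nonsingular, so all $\partial y_j$ vanish. By \eqref{eq:theta} all $\partial U$ vanish, and $\partial=0$. Hence the entries of the $\vartheta_U$ span the dual of $V$.

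Choose a basis $\vartheta^1,\ldots,\vartheta^m$ of the dual from among these entries, and let $\partial_1,\ldots,\partial_m$ be the dual basis of $V$. Each $[D,\partial_l]$ lies in $V$. By \eqref{eq:MC}, $\vartheta^i([D,\partial_l])=D\vartheta^i(\partial_l)=0$ for all $i$, so $[D,\partial_l]=0$. The complex Lie algebra
\[
\mathfrak g=\{\partial\in V:[D,\partial]=0\}
\]
therefore spans $V$ over $L$. For $\partial\in\mathfrak g$, \eqref{eq:MC} gives $D\vartheta_U(\partial)=0$, so $\vartheta_U(\partial)$ is a constant matrix. By \eqref{eq:MC} again, each $\vartheta_U$ is a Lie algebra homomorphism on $\mathfrak g$. Together these homomorphisms are injective, so $\mathfrak g$ is finite-dimensional.

\emph{Step 4: proof of (a).} It suffices to show that, for each $U$, a product of $k+1$ matrices from $\vartheta_U([\mathfrak r,\mathfrak r])$ is zero. For (B1), Lie's theorem says that the solvable complex matrix algebra $\vartheta_U(\mathfrak r)$ is upper triangular in some basis. Its commutators are then strictly upper triangular of size at most $k+1$, and the claim follows. For (B2), commutators in $\mathcal T_j$ have zero diagonal. A nonzero product of $k+1$ such matrices would require a chain of $k+1$ strict inclusions among subsets of $[j]$, which is impossible because $j\le k$.

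\emph{Step 5: proof of (b).} In characteristic zero, $\delta$ extends to a derivation $L\to\mathcal M$. The extension is determined by its values on a transcendence basis of $L$ over $\C(v)$. It is therefore an $\mathcal M$-linear combination of elements of $V$, and hence of elements of $\mathfrak g$. Write $\delta=\sum_i\mu_i\partial_i|_{\mathcal N}$, where $\mu_i\in\mathcal M$ and the $\partial_i\in\mathfrak g$ have $\mathcal M$-linearly independent restrictions to $\mathcal N$. Then
\[
0=D\delta-\delta D=\sum_i(D\mu_i)\,\partial_i|_{\mathcal N}.
\]
Thus every $\mu_i$ is constant, and $\sum_i\mu_i\partial_i$ belongs to $\mathfrak g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(i)$\Rightarrow$(ii). By Lemma~\ref{lem:indep}, the $I_w$ form an $\mathcal E$-basis of the ring $\sum_w\mathcal EI_w$. The last letter of a shuffle is the last letter of one of its two factors. Hence $\Delta_b$ is a derivation for the shuffle product, and it defines an $\mathcal E$-linear derivation of this ring.

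We need one further derivation. In the notation of Lemma~\ref{lem:indep}, define $\varepsilon$ on $\mathcal E$ by $\varepsilon v=0$ and $\varepsilon t_i=\omega_it_i$, so that $\varepsilon e_b=b^2e_b$. Extend it by
\[
\varepsilon I_{(b_1,\ldots,b_j)}=(b_1^2+\cdots+b_j^2)\,I_{(b_1,\ldots,b_j)}.
\]
This gives a derivation, because sums of squares add under shuffles. Checking on $v$, the $t_i$ and the $I_w$, with the help of \eqref{eq:DI}, we find
\begin{equation}\label{eq:comm}
[D,\Delta_b]=0,\qquad[D,\varepsilon]=0,\qquad[\varepsilon,\Delta_b]=-b^2\Delta_b.
\end{equation}
Let $\mathcal K$ be the field generated by $\mathcal E$ and the $I_w$ with $w$ of length at most $A$. It is stable under $D$, $\varepsilon$ and all $\Delta_b$. Brackets of length greater than $A$ vanish on its generators, so the $\Delta_b$ generate a nilpotent Lie algebra of derivations of $\mathcal K$. By \eqref{eq:comm}, adding $\varepsilon$ gives a solvable Lie algebra.

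Take $L$ and $\mathfrak g$ from Lemma~\ref{lem:sym}, and put $\mathcal N=L\cap\mathcal K$. This $D$-stable field contains $\C(v)$ and $H$. By Lemma~\ref{lem:sym}(b), $\varepsilon$ and the $\Delta_b$ agree on $\mathcal N$ with elements of $\mathfrak g$. They therefore map $\mathcal N$ into both $L$ and $\mathcal K$, and hence into $\mathcal N$. Let $\mathfrak s$ be the solvable Lie algebra generated by their restrictions to $\mathcal N$. Let $\mathfrak h\subset\mathfrak g$ be generated by the corresponding elements of $\mathfrak g$. Restriction is a homomorphism from $\mathfrak h$ onto $\mathfrak s$.

Let $\mathfrak r$ be the radical of $\mathfrak h$, that is, its largest solvable ideal. The quotient of $\mathfrak s$ by the image of $\mathfrak r$ is solvable and is also a quotient of the semisimple algebra $\mathfrak h/\mathfrak r$. It is therefore zero, and $\mathfrak r$ maps onto $\mathfrak s$. By \eqref{eq:comm}, each $\Delta_b|_{\mathcal N}$ lies in $[\mathfrak s,\mathfrak s]$, so it is the restriction of an element of $[\mathfrak r,\mathfrak r]$. By Lemma~\ref{lem:sym}(a), every bracket $W$ of length greater than $k$ vanishes on $\mathcal N$. In particular $I_{Wc}=WH=0$, and Lemma~\ref{lem:indep} gives $Wc=0$.

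(ii)$\Rightarrow$(iii). On combinations of words of length $j$, the map $\Delta_{b_1}\cdots\Delta_{b_j}$ extracts the coefficient of $(b_1,\ldots,b_j)$. In this notation, Ree's theorem \cite{Ree} states that the brackets of length $j$ span exactly those linear functionals on words of length $j$ that vanish on all shuffles of two nonempty words.

Let $\mathcal S_j$ be the shuffle algebra generated by the words of length at most $j$. We have $c\in\mathcal S_A$. Suppose that $c\in\mathcal S_j$ with $k<j\le A$. Choose words $w_1,\ldots,w_m$ that form a basis of the length-$j$ space modulo shuffles of nonempty words. Then $\mathcal S_j=\mathcal S_{j-1}[w_1,\ldots,w_m]$. By Ree's theorem, there are linear combinations $W_i$ of brackets of length $j$ with $W_iw_l=\delta_{il}$. These are derivations that vanish on $\mathcal S_{j-1}$, and $W_ic=0$ by (ii).

Write $c$ as a polynomial in the $w_l$ over $\mathcal S_{j-1}$. If it has positive degree, take a term $u\,w_1^{\nu_1}\cdots w_m^{\nu_m}$ of top degree with $u\ne0$. Then
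\[
0=W_1^{\nu_1}\cdots W_m^{\nu_m}c=\nu_1!\cdots\nu_m!\,u,
\]
a contradiction. Hence $c\in\mathcal S_{j-1}$. Descending in $j$ gives $c\in\mathcal S_k$, which implies (iii).

(iii)$\Rightarrow$(i). Each $I_w$ with $w$ nonempty and of length at most $k$ is a value of a function in (B2).

Finally, when $k=1$ we have $c\in\mathcal S_1$, and shuffle products of single letters are symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}\label{proof2}}

We record two identities. The number $b_{S,a}$ is the value of the linear form $\zeta_{S,a}$ at $Z=\one$. If $\tau\in(-1,1)$ is the partial correlation of $Z_a$ and $Z_{a'}$ given $Z_S$, the updating formula for residuals gives
\begin{equation}\label{eq:update}
b_{S\cup\{a\},a'}=\frac{b_{S,a'}-\tau b_{S,a}}{\sqrt{1-\tau^2}}.
\end{equation}
For an ordering $\pi$ of the arms, put $b_j(\pi)=b_{\{\pi_1,\ldots,\pi_{j-1}\},\pi_j}$. Successive standardized residuals are uncorrelated with unit variance. Hence, for $S=\{\pi_1,\ldots,\pi_m\}$,
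\begin{equation}\label{eq:squares}
\sum_{j=1}^mb_j(\pi)^2=\one^\top R_{SS}^{-1}\one.
\end{equation}

\begin{proof}
For $\{i,j,l\}=\{1,2,3\}$, put $x_{ij}=b_{\{i\},j}>0$ and $y_{ij}=b_{\{i,j\},l}$. Both are symmetric in $i$ and $j$. By \eqref{eq:squares}, $x_{ij}^2+y_{ij}^2=r^2$, where $r>0$ does not depend on the pair. Write
\[
x_{ij}=r\sin\eta_{ij},\qquad y_{ij}=r\cos\eta_{ij},\qquad0<\eta_{ij}<\pi.
\]
Let $\tau_i$ be the partial correlation of $Z_j$ and $Z_l$ given $Z_i$. By \eqref{eq:update}, $y_{ij}=(x_{il}-\tau_ix_{ij})/(1-\tau_i^2)^{1/2}$. Substitution gives
\begin{equation}\label{eq:angles}
\sin(\eta_{ij}+\eta_{il})=\sqrt{1-\tau_i^2}>0,\qquad\cos(\eta_{ij}+\eta_{il})=-\tau_i.
\end{equation}
In particular, any two of the three angles have sum less than $\pi$.

The part of $c_f$ of length two is $2\sum_{i<j}\sgn(y_{ij})\,(x_{ij},|y_{ij}|)$, where terms with $y_{ij}=0$ are omitted. If $f$ has a closed form, this part is symmetric by Theorem~\ref{thm1}. Equivalently, $\sum_{i<j}\chi(\eta_{ij})=0$, where $\chi(\pi/2)=0$ and otherwise $\chi$ is the following difference of words:
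\[
\chi(\eta)=\sgn(\cos\eta)\big\{(r\sin\eta,\,r|\cos\eta|)-(r|\cos\eta|,\,r\sin\eta)\big\}.
\]
The function $\chi$ vanishes exactly at multiples of $\pi/4$. The elements $\chi(\eta)$, $0<\eta<\pi/4$, are linearly independent, and for such $\eta$,
\[
\chi(\eta)=-\chi(\pi/2-\eta)=\chi(\pi/2+\eta)=-\chi(\pi-\eta).
\]
Three nonzero values of $\chi$ therefore cannot sum to zero, and there are two cases. If exactly two values are nonzero, they cancel, so their angles have a sum that is a multiple of $\pi/2$. That sum must be $\pi/2$. If all three values are zero, at least two angles equal $\pi/4$, because at most one angle can be $\pi/2$ or more. In either case, after relabeling,
\[
\eta_{12}+\eta_{13}=\pi/2,\qquad\eta_{23}\in\{\pi/4,\pi/2,3\pi/4\}.
\]

By \eqref{eq:angles}, the first equation means that $\tau_1=0$, or $\rho_{23}=\rho_{12}\rho_{13}$. Under this condition $y_{12}=x_{13}$, $y_{13}=x_{12}$ and $r^2=x_{12}^2+x_{13}^2$. Using $\rho_{ij}=(1-x_{ij}^2)/(1+x_{ij}^2)$, we obtain
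\begin{equation}\label{eq:sin}
\sin^2\eta_{23}=\frac1{r^2}\,\frac{1-\rho_{12}\rho_{13}}{1+\rho_{12}\rho_{13}}=\frac1{1+x_{12}^2x_{13}^2}<1.
\end{equation}
Hence $\sin^2\eta_{23}=1/2$ and $x_{12}x_{13}=1$, which means that $\rho_{13}=-\rho_{12}$. This proves \eqref{eq:exotic}.

Conversely, assume \eqref{eq:exotic}. Then $\tau_1=0$ and $x_{12}x_{13}=1$, so $\eta_{12}+\eta_{13}=\pi/2$, and \eqref{eq:sin} gives $\sin^2\eta_{23}=1/2$. One of $\eta_{12},\eta_{13}$ is at least $\pi/4$. Thus $\eta_{23}<3\pi/4$, and so $\eta_{23}=\pi/4$. All $b_{S,a}$ are now positive, so all constants $G_S(-\infty)$ with $S\ne[3]$ vanish. With $x=x_{12}$ and $z=x_{23}$,
\[
c_f=2\{(x,1/x)+(1/x,x)+(z,z)\}=2\,(x)\sh(1/x)+(z)\sh(z).
\]
Since $I_{(b)}(v)=\Phi(bv)$, this is \eqref{eq:new}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}\label{proof3}}

The part of $c_F$ of length $A$ is
\begin{equation}\label{eq:top}
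\sum_\pi\Big\{\prod_{j=1}^A\sgn b_j(\pi)\Big\}\,\big(|b_1(\pi)|,\ldots,|b_A(\pi)|\big),
\end{equation}
where orderings with some $b_j(\pi)=0$ are omitted. Terms of opposite sign may cancel. The next lemma provides a word for which they do not.

\begin{lemma}\label{lem:greedy}
Let $R$ be nonsingular. Let $\mathcal F$ be a nonempty family of $m$-element sets such that $b_{S,a}>0$ for all $S\in\mathcal F$ and $a\notin S$. Among the orderings with $\{\pi_1,\ldots,\pi_m\}\in\mathcal F$, consider those for which $(|b_{m+1}(\pi)|,\ldots,|b_A(\pi)|)$ is lexicographically smallest. Each of them has $b_j(\pi)>0$ for all $j>m$.
\end{lemma}

\begin{proof}
Suppose that such an ordering has reached a set $S$, with $|S|\ge m$, for which all $b_{S,a}$ are positive. By minimality, its next arm $a$ minimizes $b_{S,a}$. Then $b_{S,a'}-\tau b_{S,a}>0$ for every remaining $a'$ and every $\tau<1$. By \eqref{eq:update}, all $b_{S\cup\{a\},a'}$ are positive. The result follows by induction.
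\end{proof}

We also need the fact that $\dim q=\dim F$ for every nonsingular $R$. Consider a system \eqref{eq:system} with $y_1'\ne0$. Its Jacobian with respect to $(v,y_1,\ldots,y_n)$ has rank $n$, with kernel spanned by $(1,y_1',\ldots,y_n')$. Deleting the column of $y_1$ therefore leaves a nonsingular matrix. The same equations, with $y_1$ as the independent variable, thus give a formula for the inverse function. Since $f>0$, this applies to both $1-F$ and $q$.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Under \eqref{eq:product} we may write $Z_a=\gamma_a\xi_0+(1-\gamma_a^2)^{1/2}\xi_a$. For nonempty $S$, the regression coefficients of $Z_a$ on $Z_S$ are
\[
u_i=\frac{\gamma_a\sqrt{\lambda_i(1+\lambda_i)}}{1+\sum_{l\in S}\lambda_l}>0,\qquad i\in S.
\]
Put $\mu=\sum_{i\in S}u_i$, so that $b_{S,a}=(1-\mu)/(1-u^\top R_{SS}u)^{1/2}$. Let $\rho_*>0$ be the smallest off-diagonal entry of $R$, and put $\beta=\{(1-\rho_*)/(1+\rho_*)\}^{1/2}<1$.

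\emph{Step 1: an upper bound for positive values.} Suppose that $|S|\ge2$ and $b_{S,a}>0$, so that $\mu<1$. We have $u^\top R_{SS}u\le\mu^2$. For $i\in S$, the normal equations give $\rho_*\le\rho_{ai}=\sum_{l\in S}u_l\rho_{li}<\mu$. Hence
\begin{equation}\label{eq:upper}
b_{S,a}^2\le\frac{1-\mu}{1+\mu}<\beta^2.
\end{equation}

\emph{Step 2: conditions for positivity.} The inequality $b_{S,a}>0$ is equivalent to
\begin{equation}\label{eq:pos}
\sum_{i\in S}\Big\{\gamma_a\sqrt{\lambda_i(1+\lambda_i)}-\lambda_i\Big\}<1.
\end{equation}
By the Cauchy--Schwarz inequality, $2\gamma_a\sqrt{\lambda_i(1+\lambda_i)}+\sqrt{1-\gamma_a^2}\le2\lambda_i+1$. Each term in \eqref{eq:pos} is therefore at most $(1-\sqrt{1-\gamma_a^2})/2<1/2$. Thus \eqref{eq:pos} always holds when $|S|\le2$. If $\lambda_a\le1$, each term is at most $(1-2^{-1/2})/2<1/6$, so it holds when $|S|\le6$. If all $\lambda_i$ are equal, each term is zero, so it holds for every $S$.

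\emph{Step 3: a word that does not cancel.} Let $\mathcal F$ be the family of pairs with correlation $\rho_*$. An ordering has second letter $\beta$ exactly when it begins with such a pair. By Step~2, Lemma~\ref{lem:greedy} applies to $\mathcal F$. Together with \eqref{eq:top} and \eqref{eq:upper}, it yields a word
\begin{equation}\label{eq:word}
(1,\beta,b_3,\ldots,b_A),\qquad0<b_j<\beta<1\quad(j\ge3),
\end{equation}
whose coefficient $\kappa$ in $c_F$ is positive. The word $(\beta,b_3,\ldots,b_A)$ has the same coefficient in $c_f$.

\emph{Proof of (a).} Apply the bracket $[\cdots[[\Delta_1,\Delta_\beta],\Delta_{b_3}],\ldots,\Delta_{b_A}]$ to $c_F$. One term of its expansion extracts the coefficient of \eqref{eq:word}. Every other term extracts the coefficient of a word that begins with $\beta$ or with some $b_j$. These coefficients are zero, because every word of $c_F$ begins with $1$. The result is $\kappa\ne0$, so Theorem~\ref{thm1} excludes dimension $A-1$. Hence $\dim F=\dim q=A$.

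\emph{Proof of (b).} By Steps~1 and~2, $0<b_3(\pi)<\beta$ for every ordering $\pi$. The word $(b_3,\beta,b_4,\ldots,b_A)$ therefore has coefficient zero in $c_f$. Its rearrangement $(\beta,b_3,\ldots,b_A)$ has coefficient $\kappa$, so $c_f$ is not symmetric. By Theorem~\ref{thm1}, $f$ has no closed form.

\emph{Proof of (c).} The case $A=2$ is \eqref{eq:GL}, so let $A\ge3$. Suppose that
\begin{equation}\label{eq:cond}
|b_{S,a}|\ne\beta\qquad\text{whenever }|S|\ge2.
\end{equation}
Then $\beta$ can occur in a word of $c_f$ only in the first position. The bracket $[\cdots[\Delta_\beta,\Delta_{b_3}],\ldots,\Delta_{b_A}]$ has length $A-1$, and exactly one term of its expansion places $\beta$ first. It therefore sends $c_f$ to $\kappa\ne0$, and $\dim f=A-1$.

In the first two cases of (c), Step~2 shows that all $b_{S,a}$ are positive, so \eqref{eq:upper} gives \eqref{eq:cond}. In general, failure of \eqref{eq:cond} requires one of finitely many equations $b_{S,a}^2=b_{\{i\},j}^2$ with $|S|\ge2$. Each is a rational equation in $(\gamma_1,\ldots,\gamma_A)$, and none holds when the $\gamma_a$ are equal. Their solutions therefore form a set of measure zero, and so do the corresponding allocations.
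\end{proof}

\subsection{Proof of Theorem~\ref{thm4}\label{proof4}}

\begin{proof}
Since $\dim q=\dim F$, it suffices to consider $F$ and $f$. Apply Lemma~\ref{lem:greedy} with $\mathcal F=\{\emptyset\}$. The lexicographically smallest word $w=(1,b_2,\ldots,b_A)$ arising from an ordering has a positive coefficient in $c_F$. Its second letter is $b_2=\min_{i\ne j}\{(1-\rho_{ij})/(1+\rho_{ij})\}^{1/2}$.

(a) If $R$ is the identity, then $F=\Phi^A$. Conversely, suppose that $F$ has a closed form. Then $c_F$ is symmetric by Theorem~\ref{thm1}. Every word of $c_F$ begins with $1$, so $w=(1,\ldots,1)$. From $b_2=1$ we obtain $\rho_{ij}\le0$ for all $i\ne j$. From \eqref{eq:squares} we obtain $\one^\top R^{-1}\one=A$. The Cauchy--Schwarz inequality now gives
\[
A^2\le(\one^\top R^{-1}\one)(\one^\top R\one)=A\Big(A+\sum_{i\ne j}\rho_{ij}\Big).
\]
Hence all off-diagonal entries of $R$ vanish.

(b) Consider the equations $b_{S,a}^2=b_{S',a'}^2$ with $|S|\ne|S'|$. They are rational in the entries of $R$. By \eqref{eq:equi}, none holds for a common correlation $\rho\in(0,1)$. Thus almost every $R$ satisfies none of them. For such an $R$, each letter can occupy only one position in the words of $c_F$. The letters of $w$ are then distinct, and no other arrangement of them occurs in $c_F$. The bracket formed from $1,b_2,\ldots,b_A$ sends $c_F$ to the coefficient of $w$, and the bracket formed from $b_2,\ldots,b_A$ sends $c_f$ to the same nonzero number. Theorem~\ref{thm1} gives $\dim F=A$ and $\dim f=A-1$.
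\end{proof}

\end{document}
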